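\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\bI{\mathbb I}
\def\mN{\mathcal N}
\def\mG{\mathcal G}
\def\mF{\mathcal F}
\def\mC{\mathcal C}
\def\mX{\mathcal X}
\def\mT{\mathcal T}

\title{Nearly optimal tomography in the local quantum $W_1$ distance for arbitrary penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The local quantum $W_1$ distance of De Palma, Klein and Pastorello discounts the $k$-qubit marginals of an $n$-qubit state by a penalty $c_k$. They proved that $O(w^{-2}\log\frac1w\log n)$ classical shadows achieve distance $w$ per qubit if $c_k=c^{k-1}/k$ with $c>\sqrt{10}$. They asked whether this rate is optimal and whether smaller penalties can be allowed. We prove that, for every sequence of penalties, the optimal number of copies is
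\[
\frac{\log n}{w^2}+\max_{k\le n\,:\;w\,k\,c_k\le1}\frac{4^k}{(w\,k\,c_k)^2}\,,
\]
up to a constant rescaling of $w$ and a factor polylogarithmic in this quantity. For $c_k=c^{k-1}/k$ with $c>2$ and failure probability $\delta$, it is exactly $\Theta(w^{-2}\log\frac n\delta)$. The proof also shows that shadow tomography of $M$ observables in dimension $D$ needs only $O(\epsilon^{-2}\log M\,\log^3\frac{\log D}{\epsilon})$ copies.
\end{abstract}

\section{Introduction}
Learning a state of $n$ qubits in trace distance takes exponentially many copies \cite{haah}, while its few-body marginals can be read from $O(\log n)$ classical shadows \cite{hkp}. De Palma, Klein and Pastorello \cite{dkp} turned the second fact into a statement about a single metric. Their local quantum $W_1$ distance, a variant of the distance of \cite{dmtl}, involves the marginals of all sizes, and a nondecreasing sequence of penalties $c_k$ fixes the weight of each size. For $c_k=c^{k-1}/k$, their main theorem states that the empirical mean of
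\begin{equation}\label{eq:old}
O\left(\frac{\log\frac1\delta+\log\frac1w\,\log n}{w^2}\right)
\end{equation}
classical shadows is within distance $w$ per qubit of the state with probability $1-\delta$, provided that $c>\sqrt{10}$. With the Bell measurements of \cite{hkp2} they reach $c>2$, at the price of $w^4$ in place of $w^2$. They leave open the optimality of both rates and the case of smaller penalties. That case includes $c_k=1$, which they identify as the choice behind the generative adversarial networks of \cite{kiani}.

When the penalties grow slowly, large marginals matter, and the available methods are wasteful. To learn all the $k$-qubit marginals with trace-norm error $\epsilon$, the standard analysis of classical shadows requires $O((10^k+4^kk\log n)/\epsilon^2)$ copies. The recent dimension-free shadow tomography of \cite{jhl,gpstw} requires $O(4^kk^2\log^2n/\epsilon^2)$ copies if applied to the Pauli operators, and $O((4^k+k\log n)^2/\epsilon^2)$ if applied to a net of local observables. In each case $\log n$ is either squared or multiplied by an exponential in $k$.

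Here we show that in the local quantum $W_1$ distance the cost of the size of the system and the cost of the size of the marginals simply add. For all penalties, the sample complexity is governed by
\begin{equation}\label{eq:N}
\mN(w)=\frac{\log n}{w^2}+\max_{k\le n\,:\;w\,k\,c_k\le1}\frac{4^k}{(w\,k\,c_k)^2}\,.
\end{equation}
Error $O(w)$ is achievable with $O(\mN\log^3\mN)$ copies (Theorem \ref{thm:main}), and error $w/(100\,c_2)$ requires $\Omega(\mN)$ copies with any measurement (Theorem \ref{thm:lower}). In the range considered in \cite{dkp} we leave no gap. The factor $\log\frac1w$ can be deleted from \eqref{eq:old} without changing the estimator (Theorem \ref{thm:shadows}), the resulting rate is achievable for every $c>2$ (Theorem \ref{thm:fast}), and it is optimal. The measurements of Theorems \ref{thm:fast} and \ref{thm:main} are collective and are obtained from the minimax theorem, so we make no claim about their computational cost.

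Two new steps lead to \eqref{eq:N}. The first one uses the symmetry of a pretty good measurement to halve repeatedly the relative entropy between a hypothesis and the set of the states that fit the true marginals. On its own, it brings general shadow tomography within a factor $\mathrm{poly}(\log\log D,\log\frac1\epsilon)$ of the classical rate $\epsilon^{-2}\log M$ (Corollary \ref{cor:shadow}). For $D=2^n$ this factor is polynomial in $\log n$, which we cannot afford, so we stop when the relative entropy is a small multiple of $n$. The second step selects among the exponentially many remaining candidates. It rests on the fact that classical shadows estimate exponentially many extensive $k$-local observables with no factor exponential in $k$ in front of $\log n$.

Section \ref{sec:dist} recalls the distance and discretizes it. Sections \ref{sec:cs} and \ref{sec:pgm} develop the two kinds of measurement. The upper bounds are in Section \ref{sec:conv}, the lower bounds in Section \ref{sec:lower}, and the open problems in Section \ref{sec:concl}. Appendix \ref{app:rel} discusses earlier work and the origin of the tools, and Appendix \ref{app:lem} proves two standard lemmas.

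\section{The local quantum \texorpdfstring{$W_1$}{W1} distance}\label{sec:dist}
\subsection{Notation}
Throughout, $n\ge2$, $[n]=\{1,\ldots,n\}$, logarithms are natural unless a base is shown, and implied constants are universal unless stated otherwise. For an operator $X$ on $n$ qubits, $X_\Lambda$ is its partial trace over the qubits outside $\Lambda\subseteq[n]$. Regions $\Lambda$ are always nonempty. We write $S(A\|B)=\Tr[A(\log A-\log B)]$ for the relative entropy, also for unnormalized operators and for probability distributions. A self-adjoint operator $X$ on $k$ qubits satisfies
\begin{equation}\label{eq:HS}
\|X\|_1^2\le2^k\Tr X^2=\sum_P\left(\Tr[PX]\right)^2,
\end{equation}
where $P$ runs over the $4^k$ Pauli operators.

\subsection{The distance and its sample complexity}
Fix penalties $1=c_1\le\ldots\le c_n$ and set $b_k=k\,c_k$.

\begin{defn}[\cite{dkp}]
The local norm $\|H\|_{\mathrm{loc}}$ of an observable is the minimum of $2\max_x\sum_{\Lambda\ni x}c_{|\Lambda|}\|H^{\Lambda}\|_\infty$ over the ways of writing $H$, up to a multiple of $\bI$, as a sum of observables $H^\Lambda$ supported on the regions $\Lambda$. The norm $\|\cdot\|_{W_1\mathrm{loc}}$ is its dual on the traceless self-adjoint operators. For self-adjoint $\rho,\sigma$ of unit trace, the distance per qubit is $d(\rho,\sigma)=\frac1n\|\rho-\sigma\|_{W_1\mathrm{loc}}$.
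\end{defn}

Optimizing each $H^\Lambda$ with $p_\Lambda=2b_{|\Lambda|}\|H^\Lambda\|_\infty/n$ held fixed gives the linear program of \cite{dkp} in the form
\begin{equation}\label{eq:LP}
d(\rho,\sigma)=\max\left\{\sum_\Lambda p_\Lambda\frac{\|\rho_\Lambda-\sigma_\Lambda\|_1}{2b_{|\Lambda|}}\;:\;p_\Lambda\ge0,\ \sum_{\Lambda\ni x}\frac{p_\Lambda}{|\Lambda|}\le\frac1n\ \ \forall x\in[n]\right\}.
\end{equation}
Summing the constraints gives $\sum_\Lambda p_\Lambda\le1$. Moreover, if $\Lambda_1,\ldots,\Lambda_m$ are $m=\lfloor n/k\rfloor$ disjoint regions of size $k$, we can give each of them the weight $k/n\ge1/(2m)$. Hence
\begin{equation}\label{eq:sandwich}
\frac1{4m\,b_k}\sum_{j=1}^m\|\rho_{\Lambda_j}-\sigma_{\Lambda_j}\|_1\;\le\;d(\rho,\sigma)\;\le\;\max_\Lambda\frac{\|\rho_\Lambda-\sigma_\Lambda\|_1}{2b_{|\Lambda|}}\,.
\end{equation}

\begin{defn}
$N^*(w,\delta)$ is the least $N$ for which some measurement on $N$ copies returns, for every state $\rho$, an estimate within distance $d\le w$ of $\rho$ with probability at least $1-\delta$.
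\end{defn}

\subsection{A finite family of tests}\label{sec:tests}
Fix $0<w\le1$. Let $K$ be the largest $k\le n$ with $wb_k\le1$, and let $\mN=\mN(w)$ be as in \eqref{eq:N}. Then $\mN\ge\max\{4^K,\,4/w^2,\,\log n\}$.

Let $|\Lambda|=k\le K$. The observables on $\Lambda$ of operator norm at most one have a $\frac12$-net with at most $5^{4^k}$ elements. Adding the opposite of each element and removing $0$, we get a set $\mathcal A_\Lambda=-\mathcal A_\Lambda$ such that, for every self-adjoint $X$ on $\Lambda$,
\begin{equation}\label{eq:net}
\|X\|_1\le2\max_{A\in\mathcal A_\Lambda}\Tr[AX]\,,\qquad|\mathcal A_\Lambda|\le e^{2\cdot4^k}.
\end{equation}
We list all the pairs $(\Lambda,A)$ with $|\Lambda|\le K$ and $A\in\mathcal A_\Lambda$ as $(\Lambda_i,A_i)$, $i\in[M]$, and we put $k_i=|\Lambda_i|$ and $B_i=A_i/b_{k_i}$. Note that $\log(M+1)=O(4^K+K\log n)$. Since $w^2b_k^2\,\mN\ge4^k+k\log n$ for every $k\le K$,
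\begin{equation}\label{eq:union}
\sum_{i=1}^M\exp\left(-\frac{3w^2\mN}{\|B_i\|_\infty^2}\right)\le\sum_{k\ge1}n^{-2k}e^{-4^k}\le\frac1{16\,n}\,.
\end{equation}
The extensive observables built from the tests are
\begin{equation}
H_g=\sum_{i}g_iB_i\,,\qquad g\in\mG=\left\{g\in[0,\infty)^M:\sum_{i\,:\,x\in\Lambda_i}\frac{g_i}{k_i}\le\frac1n\ \ \forall x\in[n]\right\}.
\end{equation}
Every $g\in\mG$ has $\sum_ig_i\le1$, and the set of the $H_g$ is closed under a change of sign. We define the seminorms $\|X\|_B=\max_i\Tr[B_iX]$ and $\|X\|_\mG=\max_{g\in\mG}\Tr[H_gX]$. For any two states,
\begin{equation}\label{eq:compare}
d(\rho,\sigma)-w\le\|\rho-\sigma\|_\mG\le\|\rho-\sigma\|_B\,.
\end{equation}
Indeed, the regions with $|\Lambda|>K$ contribute at most $w$ to \eqref{eq:LP}, and for each other region we can put the weight $p_\Lambda$ on the best test in \eqref{eq:net}.

\section{Classical shadows}\label{sec:cs}
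In the Pauli protocol of \cite{hkp}, each qubit $x$ of a copy of $\rho$ is measured in an independent random Pauli basis. If $|s_x\rangle$ is the observed eigenvector, the classical shadow is $\bigotimes_x(3|s_x\rangle\langle s_x|-\bI)$. It is an unbiased estimator of $\rho$. Its marginal on $\Lambda$ depends only on the outcomes in $\Lambda$ and has trace norm $3^{|\Lambda|}$. Its prediction for a Pauli operator of weight $j$ has variance at most $3^j$, and its prediction for any observable $A$ on $k$ qubits has variance at most $4^k\|A\|_\infty^2$ \cite{hkp}. In this section, $\hat\rho$ is the empirical mean of $N$ independent shadows.

\begin{lem}\label{lem:region}
Let $|\Lambda|=k$ and $L>0$. Each of the following holds with probability at least $1-e^{-L}$:
\begin{align}
\|\hat\rho_\Lambda-\rho_\Lambda\|_1&\le\sqrt{10^k/N}+3^k\sqrt{2L/N}\,,\label{eq:mcd}\\
\|\hat\rho_\Lambda-\rho_\Lambda\|_1&\le2\sqrt{10^k/N}+2^k\sqrt{2L/N}+3^{k+1}L/N\,.\label{eq:bous}
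\end{align}
\end{lem}
\begin{proof}
Call $V$ the left-hand side. By \eqref{eq:HS}, $\bE V^2\le\frac1N\sum_j\binom kj9^j=10^k/N$. Changing one shadow changes $V$ by at most $2\cdot3^k/N$, so \eqref{eq:mcd} is McDiarmid's inequality.

Furthermore, $V$ is the supremum over $\|A\|_\infty\le1$ of averages of $N$ centered i.i.d.\ variables bounded by $b=2\cdot3^k$ and with variance at most $v=4^k$. Bousquet's inequality \cite[Theorem 12.5]{blm} gives $V\le\bE V+\sqrt{2L(v+2b\,\bE V)/N}+bL/(3N)$ with probability at least $1-e^{-L}$. This is at most $2\bE V+\sqrt{2vL/N}+4bL/(3N)$, and \eqref{eq:bous} follows.
\end{proof}

A union bound over the regions forces $L\ge k\log n$, and Lemma \ref{lem:region} then multiplies $\log n$ by an exponential in $k$. The next proposition avoids this product for extensive observables.

\begin{prop}\label{prop:ext}
In the setting of Section \ref{sec:tests}, let $N\ge6\mN$, and let $\mF\subset\mG$ be a nonempty finite set with $\log|\mF|\le\frac{w^2n}{16K9^K}$. Then, for every state $\rho$,
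\begin{equation}
\bE\max_{g\in\mF}\Tr[H_g(\hat\rho-\rho)]\le5w\,.
\end{equation}
\end{prop}
\begin{proof}
We replace the maximum with a soft maximum whose weights hardly depend on any single region. Let $\xi_i=\Tr[B_i(\hat\rho-\rho)]$, so that $|\xi_i|\le2\cdot3^K/k_i$. Let $X_g=\sum_jg_j\xi_j$, and let $X_g^{(i)}$ be the same sum restricted to the $j$ with $\Lambda_j\cap\Lambda_i=\emptyset$. By the definition of $\mG$,
\begin{equation}\label{eq:stable}
|X_g-X_g^{(i)}|\le\sum_{x\in\Lambda_i}\ \sum_{j\,:\,x\in\Lambda_j}g_j\,\frac{2\cdot3^K}{k_j}\le\frac{2K3^K}n\,.
\end{equation}
Set $\lambda=\frac{wn}{16K9^K}$ and
\begin{equation}
q_i=\frac{\sum_{g\in\mF}g_i\,e^{\lambda X_g}}{\sum_{g\in\mF}e^{\lambda X_g}}\,,\qquad q_i'=\frac{\sum_{g\in\mF}g_i\,e^{\lambda X_g^{(i)}}}{\sum_{g\in\mF}e^{\lambda X^{(i)}_g}}\,.
\end{equation}
Then $\sum_iq_i\le1$ and $0\le q'_i\le1$. By \eqref{eq:stable}, $e^{-\eta}q_i\le q_i'\le e^\eta q_i$ with $\eta=w/(4\cdot3^K)\le\frac1{12}$. In particular, $|q_i'-q_i|\le2\eta q_i$ and $\sum_iq_i'\le2$. The distribution on $\mF$ proportional to $e^{\lambda X_g}$ has entropy at most $\log|\mF|$, and therefore
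\begin{equation}\label{eq:soft}
\max_{g\in\mF}X_g\le\frac1\lambda\log\sum_{g\in\mF}e^{\lambda X_g}\le\sum_iq_i\xi_i+\frac{\log|\mF|}\lambda\le\sum_iq_i'\xi_i+2w\,.
\end{equation}

Fix $i$. Consider a second experiment, in which the qubits outside $\Lambda_i$ are measured as before, while on $\Lambda_i$ we measure the observable $B_i$ itself in every copy. Let $Y_i$ be the average of these $N$ outcomes minus $\Tr[B_i\rho]$. The bases and outcomes outside $\Lambda_i$ have the same law in the two experiments, and they determine $q_i'$. Conditioned on them, the copies of $\Lambda_i$ are in some state $\omega_1\otimes\cdots\otimes\omega_N$. Since shadows are unbiased for every state, $\xi_i$ and $Y_i$ have the same conditional mean $\frac1N\sum_t\Tr[B_i\omega_t]-\Tr[B_i\rho]$. Thus
\begin{equation}
\bE[q_i'\xi_i]=\bE[q_i'Y_i]\le w\,\bE q_i'+\bE(Y_i-w)_+\,.
\end{equation}
Unconditionally, $Y_i$ is the centered average of $N$ i.i.d.\ variables of modulus at most $\|B_i\|_\infty\le1$. Hoeffding's inequality and $Nw^2\ge1$ give
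\begin{equation}
\bE(Y_i-w)_+\le\int_w^\infty e^{-Ns^2/(2\|B_i\|_\infty^2)}\,ds\le w\,e^{-Nw^2/(2\|B_i\|_\infty^2)}.
\end{equation}
Summing over $i$ and using \eqref{eq:union}, we get $\sum_i\bE[q_i'\xi_i]\le3w$. Together with \eqref{eq:soft}, this completes the proof.
\end{proof}

\section{Pretty good measurements}\label{sec:pgm}
In this section the states act on $\mathbb C^D$, with $D\ge2$. An \emph{ensemble} is a finite family of states $\rho_\theta$ with a probability distribution $\mu$ on the labels $\theta$; labels of probability zero are dropped. We first quote the dimension-free bound for shadow tomography.

\begin{thm}[\cite{jhl,gpstw}]\label{thm:known}
The expectation values of $M\ge2$ given observables of norm at most one can all be estimated within $\epsilon\in(0,1]$, with probability at least $1-\delta$, from $O(\epsilon^{-2}\log M\,\log\frac M\delta)$ copies of the state.
\end{thm}

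The measurement in the next lemma, its symmetry and the bound on its bias are essentially those of Jeronimo, Huang and Liu \cite[Section 4]{jhl}. We give a direct proof of the form that we need.

\begin{lem}\label{lem:pgm}
For every ensemble and every $N\ge1$, there is a measurement on $N$ copies of $\rho_\theta$ whose outcome is a label $\theta'$, and which has the following properties. Let $\bar\rho_\theta=\bE[\rho_{\theta'}\,|\,\theta]$.
\begin{enumerate}
\item[(a)] If $\theta\sim\mu$, the pairs $(\theta,\theta')$ and $(\theta',\theta)$ have the same law.
\item[(b)] For every distribution $\pi$ on the labels, $\left\|\sum_\theta\pi_\theta(\rho_\theta-\bar\rho_\theta)\right\|_1\le\sqrt{8S(\pi\|\mu)/N}$.
\item[(c)] For every observable $B\ne0$ and every $\gamma>0$, $\mu\{\theta:\Tr[B(\rho_\theta-\bar\rho_\theta)]>\gamma\}\le e^{-N\gamma^2/(8\|B\|_\infty^2)}$.
\end{enumerate}
\end{lem}
\begin{proof}
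For $\Omega>0$, let $\mT_\Omega(X)=\int_0^\infty(\Omega+s)^{-1}X(\Omega+s)^{-1}ds$ be the derivative of the logarithm at $\Omega$. This map is positive and self-adjoint, and $\mT_\Omega(\Omega)=\bI$. We depolarize each copy to get the full-rank state $\omega_\theta=\frac12(\rho_\theta+\bI/D)$. We then draw $t$ uniformly from $\{0,\ldots,N-1\}$ and measure $t$ copies with the POVM
\begin{equation}
E^t_{\theta'}=\mu_{\theta'}\mT_{\Omega_t}(\omega_{\theta'}^{\otimes t})\,,\qquad\Omega_t=\sum_\theta\mu_\theta\,\omega_\theta^{\otimes t}\,.
\end{equation}
Given $t$, the law of $(\theta,\theta')$ is $\mu_\theta\mu_{\theta'}\Tr[\omega_\theta^{\otimes t}\mT_{\Omega_t}(\omega_{\theta'}^{\otimes t})]$, which is symmetric. This proves (a).

The relative entropy of positive definite operators is jointly convex and homogeneous of degree one, so it dominates its differential at any point $(A,B)$:
\begin{equation}\label{eq:tangent}
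S(A'\|B')\ge\Tr[A'(\log A-\log B+\bI)]-\Tr[A\,\mT_B(B')]\,.
\end{equation}
Let $\Gamma_t=\sum_\theta\pi_\theta\,\omega_\theta^{\otimes t}$ and $s_t=S(\Gamma_t\|\Omega_t)$. Fix a finite POVM $\{F_y\}$ on one copy, with nonzero elements. Let $\Gamma_{t,y}$ and $\Omega_{t,y}$ be defined as $\Gamma_t$ and $\Omega_t$, with the extra weight $\Tr[F_y\omega_\theta]$ in each term. Put
\begin{equation}
p(y)=\Tr\Gamma_{t,y}\,,\qquad q_t(y)=\Tr[\Gamma_t\,\mT_{\Omega_t}(\Omega_{t,y})]=\sum_{\theta'}\Tr[\Gamma_tE^t_{\theta'}]\,\Tr[F_y\omega_{\theta'}]\,.
\end{equation}
We measure $\{F_y\}$ on copy $t+1$, use data processing, and apply \eqref{eq:tangent} with $A=p(y)\Gamma_t$ and $B=q_t(y)\Omega_t$:
\begin{equation}
s_{t+1}\ge\sum_yS(\Gamma_{t,y}\|\Omega_{t,y})\ge\sum_y\left(\Tr[\Gamma_{t,y}(\log\Gamma_t-\log\Omega_t)]+p(y)\log\frac{p(y)}{q_t(y)}\right)=s_t+S(p\|q_t)\,.
\end{equation}
Since $s_0=0$ and $s_N\le S(\pi\|\mu)$, the average $q$ of $q_0,\ldots,q_{N-1}$ satisfies $S(p\|q)\le S(\pi\|\mu)/N$ by convexity. Now $p(y)-q(y)=\frac12\Tr[F_y\sum_\theta\pi_\theta(\rho_\theta-\bar\rho_\theta)]$. Pinsker's inequality and a maximization over $\{F_y\}$ give (b).

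For (c), let $\pi$ be $\mu$ conditioned on the event in question. If the event has probability $m>0$, then $S(\pi\|\mu)=\log\frac1m$, and (b) yields $\gamma\le\|B\|_\infty\sqrt{8\log(1/m)/N}$.
\end{proof}

As in \cite{jhl}, the minimax theorem gives a worst-case version of (b).

\begin{cor}\label{cor:bias}
Let $\mC$ be a nonempty compact set of states, and let $A_1,\ldots,A_M$ be $M\ge2$ observables of norm at most one. There is a measurement on $N$ copies whose outcome is a state in $\mC$, and whose mean outcome $\bar\rho$ on input $\rho^{\otimes N}$ satisfies $\Tr[A_i(\rho-\bar\rho)]\le3\sqrt{(\log M)/N}$ for all $\rho\in\mC$ and all $i$.
\end{cor}
\begin{proof}
Let $\{\rho_\theta\}\subseteq\mC$ be a finite $\eta$-net in trace norm. Given any distribution of a pair $(\theta,i)$, apply Lemma \ref{lem:pgm} to the law of $\theta$, and use (b) with the law of $\theta$ given $i$. The mutual information of $\theta$ and $i$ is at most $\log M$, so $\bE\Tr[A_i(\rho_\theta-\bar\rho_\theta)]\le\sqrt{8(\log M)/N}$. The left-hand side is affine both in the distribution and in the POVM. By the minimax theorem, one POVM achieves this bound for all pairs $(\theta,i)$. Passing from the net to $\mC$ costs at most $(N+1)\eta$, and we take $\eta$ small.
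\end{proof}

We now come to the halving argument. Let $B_1,\ldots,B_M$ be any list of nonzero observables that is closed under a change of sign, and let $\|X\|_B=\max_i\Tr[B_iX]$. For a full-rank state $\sigma$ and a tolerance $\tau\ge0$, define
\begin{equation}\label{eq:Psi}
\Psi_\tau(\rho,\sigma)=\min\left\{S(\nu\|\sigma):\nu\text{ is a state with }\|\rho-\nu\|_B\le\tau\right\}.
\end{equation}
This quantity is nonnegative and nonincreasing in $\tau$, and $\Psi_0(\rho,\bI/D)\le\log D$. We show that its mean can always be halved, either by raising the tolerance slightly or by performing one measurement.

\begin{prop}\label{prop:halve}
Let $\gamma,u>0$, let $N_0\ge1$, and set $\zeta=\sum_ie^{-N_0\gamma^2/(8\|B_i\|_\infty^2)}$. For every integer $J\ge0$, every ensemble, every full-rank state $\sigma$ and every $\tau\ge0$, there is a measurement on $JN_0$ copies of $\rho_\theta$ that returns a full-rank state $\hat\sigma$ such that, for $\theta\sim\mu$,
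\begin{equation}\label{eq:halve}
\bP\left[\Psi_{\tau+J\gamma}(\rho_\theta,\hat\sigma)>u\right]\le J\zeta+\frac{\bE\,\Psi_\tau(\rho_\theta,\sigma)}{2^J\,u}\,.
\end{equation}
\end{prop}
\begin{proof}
We argue by induction on $J$. For $J=0$, take $\hat\sigma=\sigma$ and use Markov's inequality. Let $J\ge1$; we may assume $\zeta<1$. Consider the measurement of Lemma \ref{lem:pgm} on $N_0$ copies, and call $\theta$ \emph{good} if $\|\rho_\theta-\bar\rho_\theta\|_B\le\gamma$. By (c), the labels that are not good have total probability at most $\zeta$. Let
\begin{equation}
a=\bE\,\Psi_\tau(\rho_\theta,\sigma)\,,\qquad a'=\bE\left[\Psi_{\tau+\gamma}(\rho_\theta,\sigma)\,1_{\theta\text{ good}}\right].
\end{equation}

\emph{Case $a'\le a/2$.} We use the protocol with $J-1$ rounds for the tolerance $\tau+\gamma$ and for the ensemble conditioned on the good labels. Under $\mu$, it fails with probability at most $\zeta+(J-1)\zeta+a'/(2^{J-1}u)$, and \eqref{eq:halve} holds.

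\emph{Case $a'>a/2$.} The convex program \eqref{eq:Psi} for $\Psi_{\tau+\gamma}(\rho_\theta,\sigma)$ has the constraints $\Tr[B_i(\rho_\theta-\nu)]\le\tau+\gamma$, which $\nu=\rho_\theta$ satisfies strictly. Hence strong duality holds and the dual optimum is attained. By the Gibbs variational principle, there are multipliers $g_i(\theta)\ge0$ such that
\begin{equation}\label{eq:dual}
\Psi_{\tau+\gamma}(\rho_\theta,\sigma)=\Tr[G_\theta\rho_\theta]-(\tau+\gamma)\,\ell_\theta-\log Z_\theta\,,
\end{equation}
where $G_\theta=\sum_ig_i(\theta)B_i$, $\ell_\theta=\sum_ig_i(\theta)$ and $Z_\theta=\Tr e^{\log\sigma+G_\theta}$. For the labels that are not good we set instead $g_i(\theta)=0$, so that the right-hand side of \eqref{eq:dual} vanishes.

We perform the measurement, obtain $\theta'$, and replace $\sigma$ with $\sigma_{\theta'}=e^{\log\sigma+G_{\theta'}}/Z_{\theta'}$. If $\nu_\theta$ attains $\Psi_\tau(\rho_\theta,\sigma)$, then
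\begin{align}
\Psi_\tau(\rho_\theta,\sigma_{\theta'})\le S(\nu_\theta\|\sigma_{\theta'})&=\Psi_\tau(\rho_\theta,\sigma)-\Tr[G_{\theta'}\nu_\theta]+\log Z_{\theta'}\nonumber\\
&\le\Psi_\tau(\rho_\theta,\sigma)-\left(\Tr[G_{\theta'}\rho_\theta]-\tau\ell_{\theta'}-\log Z_{\theta'}\right).
\end{align}
We take expectations, and in the last bracket we exchange $\theta$ and $\theta'$ by (a). The multipliers now depend only on the true label, so the outcome enters only through $\bar\rho_\theta$:
\begin{align}
\bE\,\Psi_\tau(\rho_\theta,\sigma_{\theta'})&\le a-\bE\left(\Tr[G_\theta\bar\rho_\theta]-\tau\ell_\theta-\log Z_\theta\right)\nonumber\\
&\le a-\bE\left(\Tr[G_\theta\rho_\theta]-(\tau+\gamma)\ell_\theta-\log Z_\theta\right)=a-a'<\frac a2\,.
\end{align}
On the remaining copies, we run the protocol with $J-1$ rounds for the tolerance $\tau$, the state $\sigma_{\theta'}$ and the posterior ensemble given $\theta'$. Averaging its guarantee over $\theta'$ and using $\Psi_{\tau+J\gamma}\le\Psi_{\tau+(J-1)\gamma}$, we get \eqref{eq:halve}.
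\end{proof}

The following consequence is not needed later, but it is of independent interest.

\begin{cor}\label{cor:shadow}
The expectation values of $M\ge2$ given observables of norm at most one on $\mathbb C^D$ can all be estimated within $\epsilon\in(0,1]$, with probability at least $\frac23$, from
\begin{equation}
O\left(\frac{\log M}{\epsilon^2}\,\log^3\frac{\log(4D)}\epsilon\right)
\end{equation}
copies. For instance, $O(n\,\epsilon^{-2}\log^3\frac n\epsilon)$ copies suffice for all the Pauli operators on $n$ qubits.
\end{cor}
\begin{proof}
Apply Proposition \ref{prop:halve} to the observables and their opposites, with $\sigma=\bI/D$, $\tau=0$, $u=\epsilon^2/2$, $J=\lceil\log_2(16\,\epsilon^{-2}\log D)\rceil$, $\gamma=\epsilon/J$ and $N_0=\lceil8\gamma^{-2}\log(16MJ)\rceil$. For every ensemble, with probability at least $\frac34$ there is a state $\nu$ with $\|\rho_\theta-\nu\|_B\le\epsilon$ and $S(\nu\|\hat\sigma)\le\epsilon^2/2$. Pinsker's inequality then gives $\|\rho_\theta-\hat\sigma\|_B\le2\epsilon$. By Lemma \ref{lem:minimax}, error $6\epsilon$ is achievable for every state with $O(J^3\epsilon^{-2}\log(MJ))$ copies. After rescaling $\epsilon$, this proves the claim for $M\ge J$. For $M<J$, we measure each observable separately.
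\end{proof}

\section{Convergence in the local quantum \texorpdfstring{$W_1$}{W1} distance}\label{sec:conv}
\subsection{Rapidly growing penalties}
We begin with the estimator of \cite[Theorem 4.1]{dkp}.

\begin{thm}\label{thm:shadows}
Let $c_k=c^{k-1}/k$ with $c\ge\sqrt{10}$, let $w>0$ and let $0<\delta<1$. The empirical mean $\hat\rho$ of $N\ge36\,w^{-2}\log\frac{2n}\delta$ classical shadows satisfies $d(\hat\rho,\rho)\le w$ with probability at least $1-\delta$.
\end{thm}
\begin{proof}
Apply \eqref{eq:mcd} to every region, with $L=k\log\frac{2n}\delta$ for the regions of size $k$. The failure probabilities add up to at most $\sum_{k\ge1}(\delta/2)^k\le\delta$. By \eqref{eq:sandwich} and $2k\,(9/10)^k\le7$,
\[
d(\hat\rho,\rho)\le\frac{\sqrt{10}}{2\sqrt N}\max_k\left(1+\sqrt{2k\,(9/10)^k\log\tfrac{2n}\delta}\right)\le6\sqrt{\frac{\log(2n/\delta)}N}\,.\qedhere
\]
\end{proof}

\begin{rem}
For $c<\sqrt{10}$, no protocol based on single-qubit measurements has this rate. Indeed, $\|\hat\rho-\rho\|_1\le2c^{n-1}d(\hat\rho,\rho)$ by \eqref{eq:LP}, so such a protocol would achieve trace-norm error $\epsilon$ with $O(c^{2n}\log n/\epsilon^2)$ copies. This contradicts the lower bound $\Omega(10^n/(\sqrt n\,\epsilon^2))$ of \cite[Theorem 1.1]{adly}.
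\end{rem}

Collective measurements extend the same rate to the whole range of \cite[Theorem 4.2]{dkp}.

\begin{thm}\label{thm:fast}
For all penalties, all $0<w\le1$ and all $0<\delta\le\frac13$,
\begin{equation}
N^*(w,\delta)=O\left(\frac{\log(n/\delta)}{w^2}\sum_{k=1}^K\frac{k\,4^k}{b_k^2}\right).
\end{equation}
If $c_k=c^{k-1}/k$ with $c>2$, the sum is bounded by a constant that depends only on $c$.
\end{thm}
\begin{proof}
Fix $k\le K$, and set $\epsilon=wb_k\le1$, $\delta_k=2^{-k}\delta$ and $L=\log((4n)^k/\delta_k)=O(k\log\frac n\delta)$. We show that $O(4^kL/\epsilon^2)$ copies suffice to estimate all the $k$-qubit marginals within $\epsilon$ in trace norm, except with probability $\delta_k$. We do this for each $k\le K$ and output any state compatible with all the estimates. By \eqref{eq:sandwich}, such a state is within distance $w$ of $\rho$.

If $L\ge4^k$, then $10^k\le4^kL$, and the claim follows from \eqref{eq:bous} and a union bound.

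Let $L<4^k$. By Theorem \ref{thm:known}, $O(4^kL/\epsilon^2)$ copies estimate all the Pauli operators of weight at most $k$ within $\epsilon\sqrt L/2^k$, except with probability $\delta_k/2$. Let $\mC\ni\rho$ be the compact convex set of the states compatible with these estimates. For $\alpha,\alpha'\in\mC$ and $|\Lambda|=k$,
\begin{equation}\label{eq:HSdiam}
\sum_P\left(\Tr[P(\alpha_\Lambda-\alpha'_\Lambda)]\right)^2\le4L\epsilon^2\,.
\end{equation}
We now shrink $\mC$ by repetition and refinement, as is done for scalar quantities in \cite{jhl}. Suppose that $\mC$ has diameter at most $r=2^j\epsilon$ in the seminorm $\max_{|\Lambda|=k}\|X_\Lambda\|_1$, with $j\ge1$. Initially this holds for $j=\lceil\log_2(2/\epsilon)\rceil$, so $r\le4$ throughout. The sets $\mathcal A_\Lambda$ with $|\Lambda|=k$ contain at most $e^{3\cdot4^k}$ observables in total. By Corollary \ref{cor:bias} and \eqref{eq:net}, a measurement on $O(4^k/r^2)$ copies returns a state in $\mC$ whose mean $\bar\rho$ has $\|\bar\rho_\Lambda-\rho_\Lambda\|_1\le r/12$ for all $|\Lambda|=k$.

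Let $\tilde\rho$ be the average of $T=\lceil576(L+j)\rceil$ independent outcomes. By \eqref{eq:HS} and \eqref{eq:HSdiam}, $\bE\|\tilde\rho_\Lambda-\bar\rho_\Lambda\|_1\le\sqrt{4L\epsilon^2/T}\le r/12$. Changing one outcome changes this norm by at most $r/T$, so by McDiarmid's inequality it exceeds $r/6$ with probability at most $e^{-T/72}$. Hence $\|\tilde\rho_\Lambda-\rho_\Lambda\|_1\le r/4$ for all $|\Lambda|=k$, except with probability $n^ke^{-T/72}\le2^{-j-1}\delta_k$. Adding these constraints to $\mC$ reduces its diameter to at most $r/2$. After the step $j=1$ the diameter is at most $\epsilon$, and the total cost is $O(\sum_{j\ge1}4^{k-j}(L+j)/\epsilon^2)=O(4^kL/\epsilon^2)$.
\end{proof}

\subsection{Arbitrary penalties}
In Theorem \ref{thm:fast}, $\log n$ is still multiplied by $4^k/b_k^2$. Our main result turns this product into a sum.

\begin{thm}\label{thm:main}
There is a universal constant $C$ such that, for all $n\ge2$, all penalties $1=c_1\le\ldots\le c_n$ and all $0<w\le1$,
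\begin{equation}
N^*\!\left(Cw,\tfrac13\right)\le C\,\mN(w)\,\log^3\mN(w)\,,
\end{equation}
where $\mN(w)$ is defined in \eqref{eq:N}. The estimate can be taken to be a quantum state.
\end{thm}
\begin{proof}
We use the tests $B_1,\ldots,B_M$ of Section \ref{sec:tests}, and we set
\begin{equation}
u=\frac{w^4\,n}{64\,K\,9^K\log(M+1)}\,,\qquad J=\left\lceil\log_2\frac{16\,n}u\right\rceil.
\end{equation}
The factor $n$ cancels in $J$, so $J=O(K+\log\frac1w+\log\log(M+1))=O(\log\mN)$. If $n<J$, Theorem \ref{thm:fast} already gives the bound $O(K^2\,\mN\log n)=O(J^3\mN)$. Assume then $n\ge J$. By Lemma \ref{lem:minimax}, it is enough to construct, for each ensemble, a protocol with $O(J^3\mN)$ copies that achieves $d\le87w$ with probability at least $\frac34$. We write $\rho=\rho_\theta$ for the unknown state.

\emph{Reducing the relative entropy.} Apply Proposition \ref{prop:halve} with $\sigma=\bI/2^n$, $\tau=0$, $\gamma=w/J$ and $N_0=\lceil24J^2\mN\rceil$. By \eqref{eq:union}, $J\zeta\le J/(16n)\le\frac1{16}$. The second term of \eqref{eq:halve} is at most $n\log2/(2^Ju)\le\frac1{16}$. With $JN_0$ copies we thus obtain a state $\hat\sigma$ such that, with probability at least $\frac78$, some state $\nu$ satisfies
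\begin{equation}\label{eq:nu}
\|\rho-\nu\|_B\le w\,,\qquad S(\nu\|\hat\sigma)\le u\,.
\end{equation}

\emph{Listing the candidates.} Lemma \ref{lem:cover} associates with $\hat\sigma$ a set $\mX$ of states with $\log|\mX|\le2uw^{-2}\log(M+1)$. If \eqref{eq:nu} holds, some $\alpha^*\in\mX$ has $\|\rho-\alpha^*\|_\mG\le\|\rho-\alpha^*\|_B\le2w$. For each ordered pair $\alpha,\alpha'\in\mX$, choose $g\in\mG$ with $\Tr[H_g(\alpha-\alpha')]=\|\alpha-\alpha'\|_\mG$, in such a way that exchanging $\alpha$ and $\alpha'$ changes the sign of $H_g$. The set $\mF$ of the chosen vectors satisfies
\begin{equation}
\log|\mF|\le2\log|\mX|\le\frac{w^2n}{16K9^K}\,.
\end{equation}

\emph{Selecting a candidate.} Let $\hat\rho$ be the empirical mean of $\lceil6\mN\rceil$ classical shadows taken on fresh copies, and write $\|X\|_\mF=\max_{g\in\mF}\Tr[H_gX]$, which is a seminorm. We output a minimizer $\hat\alpha$ of $\|\alpha-\hat\rho\|_\mF$ over $\alpha\in\mX$. Conditioned on $\theta$ and $\hat\sigma$, Proposition \ref{prop:ext} and Markov's inequality give $\|\hat\rho-\rho\|_\mF\le40w$ with probability at least $\frac78$. When this and \eqref{eq:nu} both hold,
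\begin{equation}
\|\hat\alpha-\alpha^*\|_\mG=\|\hat\alpha-\alpha^*\|_\mF\le2\,\|\alpha^*-\hat\rho\|_\mF\le84w\,.
\end{equation}
Therefore $\|\hat\alpha-\rho\|_\mG\le86w$, and $d(\hat\alpha,\rho)\le87w$ by \eqref{eq:compare}.
\end{proof}

\begin{rem}
To reach failure probability $\delta$, repeat the protocol $O(\log\frac1\delta)$ times and output an estimate that is within $2Cw$ of more than half of the estimates. The error becomes $3Cw$.
\end{rem}

\section{Lower bounds}\label{sec:lower}
\begin{thm}\label{thm:lower}
For all $n\ge2$, all penalties, all $0<w\le1$ and all $0<\delta\le\frac13$,
\begin{equation}
N^*\!\left(\frac w{100\,c_2},\,\delta\right)=\Omega\left(\mN(w)+\frac{\log(1/\delta)}{w^2}\right).
\end{equation}
\end{thm}
\begin{proof}
Let $w'=w/(100c_2)$, and consider a protocol that achieves error $w'$ with probability $1-\delta$ from $N$ copies.

\emph{The confidence.} Let $\rho_\pm=(\frac12\pm\frac w4)|0^n\rangle\langle0^n|+(\frac12\mp\frac w4)|1^n\rangle\langle1^n|$. By \eqref{eq:sandwich} with $k=1$, $d(\rho_+,\rho_-)\ge w/4>2w'$, so the protocol tells these states apart with error probability at most $\delta$. Since $S(\rho_+\|\rho_-)\le w^2$, data processing gives
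\begin{equation}\label{eq:conf}
Nw^2\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac16\log\frac1\delta\,.
\end{equation}
In particular $N=\Omega(w^{-2})$. In the two remaining bounds we may therefore assume that $n$ and $k$, respectively, exceed a universal constant.

Both bounds use Fano's method. Consider a finite family of states with $S(\rho\|\bI/2^n)\le s$, such that each member has at most a fraction $e^{-h}$ of the family within distance $2w'$. Draw $\rho$ uniformly from the family. The estimate is within $w'$ of $\rho$ with probability at least $\frac23$, and within $w'$ of an independent draw with probability at most $e^{-h}$. By Holevo's bound, its mutual information with $\rho$ is at most $Ns$. Hence
\begin{equation}\label{eq:fano}
Ns\ge\tfrac23h-\log2\,.
\end{equation}

\emph{The size of the system.} Let $m=\lfloor n/2\rfloor$, and let $Z_x$ be the Pauli $Z$ matrix on the qubit $x$. For each permutation $\pi$ of $[m]$, let
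\begin{equation}
\rho_\pi=2^{-n}\prod_{j=1}^m\left(\bI+w\,Z_jZ_{m+\pi(j)}\right).
\end{equation}
We can take $s=mw^2$. If $\pi(j)\ne\pi'(j)$, the marginals of $\rho_\pi$ and $\rho_{\pi'}$ on $\{j,m+\pi(j)\}$ differ by $w$ in trace norm. By \eqref{eq:sandwich}, permutations that differ in at least $m/2$ places give states at distance at least $w/(16c_2)>2w'$. The fraction of the permutations that agree with a given one in at least $q=\lceil m/2\rceil$ places is at most $\binom mq\frac{(m-q)!}{m!}=\frac1{q!}$. Thus $h=\log q!$, and \eqref{eq:fano} gives $N=\Omega(\log n/w^2)$.

\emph{The size of the marginals.} Let $k\le K$, $D=2^k$ and $\epsilon=wb_k\le1$. We use a packing as in \cite{haah}. If $W$ is a traceless self-adjoint unitary on $\mathbb C^D$ and $U$ is Haar random, then $\Tr[WUWU^\dagger]$ has mean zero and is $2\sqrt D$-Lipschitz in $U$ for the Hilbert--Schmidt norm. By concentration on the unitary group \cite[Theorem 5.17]{meckes}, it is at least $D/2$ with probability $e^{-\Omega(D^2)}$. A greedy choice then gives a set $\mathcal W$ of $e^{\Omega(4^k)}$ traceless self-adjoint unitaries with $\|W-W'\|_1\ge D-\Tr[WW']\ge D/2$ for all distinct $W,W'\in\mathcal W$.

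Take $m=\lfloor n/k\rfloor$ disjoint blocks of $k$ qubits. Put the block $j$ in the state $(\bI+\epsilon W_j)/D$, with $W_1,\ldots,W_m\in\mathcal W$ arbitrary, and leave the other qubits maximally mixed. We can take $s=m\epsilon^2$. By \eqref{eq:sandwich}, two such product states that differ in at least $m/2$ blocks are at distance at least $w/16>2w'$. We can thus take $e^{-h}=2^m|\mathcal W|^{-m/2}$, and \eqref{eq:fano} gives $N=\Omega(4^k/(wb_k)^2)$.
\end{proof}

Combining Theorem \ref{thm:lower} with Theorems \ref{thm:fast} and \ref{thm:main} gives the following rates.

\begin{cor}
Let $w$ be small enough and let $\delta\le\frac13$. Here the constants may depend on $c$, and $\widetilde\Theta(x)$ hides powers of $\log x$.
\begin{enumerate}
\item If $c_k=c^{k-1}/k$ with $c>2$, then $N^*(w,\delta)=\Theta\left(w^{-2}\log\frac n\delta\right)$.
\item If $c_k=c^{k-1}$ with $1<c<2$ and $n\ge1+\log_c\frac1w$, then $N^*(w,\frac13)=\widetilde\Theta\left(w^{-2}\log n+w^{-\log4/\log c}\right)$.
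\item If $c_k=1$ and $n\ge\frac1w$, then $N^*(w,\frac13)=\widetilde\Theta\left(w^{-2}\log n\right)+2^{\Theta(1/w)}$.
\end{enumerate}
\end{cor}
\begin{proof}
The first claim is immediate. In the second case, $\log_c\frac1w-O(\log\log\frac1w)\le K\le1+\log_c\frac1w$, and the maximum in \eqref{eq:N} lies between $4^K$ and $c^2w^{-2}(4/c^2)^K$. In the third case, $K=\lfloor1/w\rfloor$ and the maximum lies between $4^K$ and $4^K/w^2$. A constant rescaling of $w$ does not affect the stated forms.
\end{proof}

\section{Conclusions}\label{sec:concl}
Both questions of \cite{dkp} now have an answer. Neither of the two rates proved there is optimal: the optimal rate is $w^{-2}\log\frac n\delta$ for every $c>2$, and the empirical mean of the classical shadows attains it for $c\ge\sqrt{10}$. The growth condition on the penalties can be dropped altogether. The exponent of $1/w$ starts to increase exactly when the growth rate of the penalties falls below $2$, while the dependence on the number of qubits remains the additive term $w^{-2}\log n$, up to polylogarithmic factors.

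We do not know whether the factor $\log^3\mN$ in Theorem \ref{thm:main}, or its counterpart in Corollary \ref{cor:shadow}, can be removed. It is also open whether these rates can be achieved by efficient measurements.

\appendix
\section{Related works}\label{app:rel}
Shadow tomography was introduced by Aaronson \cite{aar}, who proved the lower bound $\Omega(\min\{D^2,\log M\}/\epsilon^2)$. To our knowledge, the best previous upper bounds for general observables are $O(\epsilon^{-2}\log^2M)$ \cite{jhl,gpstw}, $O(\epsilon^{-3}\log M\sqrt{\log D})$ \cite{copw}, and $O(\epsilon^{-2}\log M)$ in the regime $\epsilon=O(1/D)$ \cite{psw}. Corollary \ref{cor:shadow} replaces the extra factors $\log M$ and $\sqrt{\log D}/\epsilon$ of the first two bounds with $\log^3(\log(4D)/\epsilon)$; it is not dimension-free. Polynomial-time protocols with more copies are given in \cite{li}.

The scheme of designing a pretty good measurement for each prior, updating the prior and concluding with the minimax theorem comes from \cite{jhl,gpstw}, and the minimax step goes back to \cite{hw}. The entropy inequality in the proof of Lemma \ref{lem:pgm} is an instance of the recoverability bounds of \cite{sbt}. The duality \eqref{eq:dual} is the quantum version of the duality for maximum entropy with relaxed constraints \cite{dps}. Maximum-entropy estimators were used for the quantum $W_1$ distance in \cite{rf}, under a transportation-cost assumption on the state. What is new in Proposition \ref{prop:halve} is the use of the dual optimizer of the \emph{measured} label as an update, analyzed by exchanging the two labels.

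The bound $10^k/N$ in Lemma \ref{lem:region} is the known analysis of Pauli tomography, reviewed in \cite{adly}. In Proposition \ref{prop:ext}, the idea of bounding a maximum through a stable soft maximum is borrowed from adaptive data analysis \cite{bns}; here the stability is with respect to the qubits instead of the samples. The selection rule in Theorem \ref{thm:main} is the minimum-distance rule of Yatracos \cite{yat}, and Lemma \ref{lem:cover} is the mistake bound for online learning of quantum states \cite{achkn}.

\section{Auxiliary lemmas}\label{app:lem}
\begin{lem}\label{lem:minimax}
Let $\|\cdot\|\le\|\cdot\|_1$ be a seminorm on the traceless self-adjoint operators, and let $a>0$ and $N\ge1$. Suppose that, for every ensemble, some measurement on $N$ copies returns a state within $a$ of $\rho_\theta$ with probability at least $\frac34$, where $\theta\sim\mu$. Then a single measurement on $N$ copies returns, for every state $\rho$, a state within $3a$ of $\rho$ with probability at least $\frac23$.
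\end{lem}
\begin{proof}
Take a finite net of the states with trace-norm radius $\min\{a,1/(6N)\}$. For any prior on the net, rounding the output to the closest point of the net gives error at most $2a$ with probability at least $\frac34$. The POVMs with outcomes in the net form a compact convex set, and the success probability is bilinear in the POVM and the prior. By the minimax theorem, one POVM succeeds with probability at least $\frac34$ at every point of the net. Replacing an arbitrary $\rho$ with a neighboring point of the net changes the error by at most $a$, and the probability of any event by at most $\frac1{12}$.
\end{proof}

\begin{lem}\label{lem:cover}
Let $\|B_i\|_\infty\le1$ for all $i\in[M]$, let $\sigma$ be a full-rank state, and let $u,w>0$. There is a set $\mX$ of at most $(M+1)^{2u/w^2}$ states such that every state $\nu$ with $S(\nu\|\sigma)\le u$ satisfies $\|\nu-\alpha\|_B\le w$ for some $\alpha\in\mX$.
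\end{lem}
\begin{proof}
Let $\mX$ consist of the states proportional to $\exp(\log\sigma+wB_{i_1}+\ldots+wB_{i_r})$ with $0\le r\le2u/w^2$. Start from $\alpha=\sigma$. As long as $\Tr[B_i(\nu-\alpha)]>w$ for some $i$, replace $\alpha$ with the state $\alpha'$ proportional to $e^{\log\alpha+wB_i}$. By the Golden--Thompson inequality and Hoeffding's lemma,
\begin{equation}
S(\nu\|\alpha')-S(\nu\|\alpha)\le-w\Tr[B_i\nu]+\log\Tr[\alpha\,e^{wB_i}]\le-w\Tr[B_i(\nu-\alpha)]+\frac{w^2}2<-\frac{w^2}2\,.
\end{equation}
The relative entropy is nonnegative, so the process stops within $2u/w^2$ steps, at an element of $\mX$.
\end{proof}

\end{document}
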